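\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}

\title{Rigid Priors for Wasserstein Autoencoders:\\ Latent Recovery at the Supervised Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein autoencoders (WAEs) are trained by matching distributions. This ordinarily leaves the code of an observation undetermined, since every automorphism of the prior turns one solution into another. We show that the prior alone can remove the ambiguity among all Lipschitz maps. In each latent dimension $k\ge2$, every positive continuous density on the cube can be uniformly approximated by the continuous density of a prior $\rho$ with the following property. If a Lipschitz map $T$, invertible or not, moves $\rho$ by a small Wasserstein distance $t$, then $T$ is within $O(t\log^3(1/t))$ of the identity. Consequently, for any data law, two Lipschitz autoencoders with small loss are close as maps. When the data are a bi-Lipschitz image of $\rho$, the WAE recovers the true encoder and decoder from $n$ unlabelled observations at the rate $n^{-1/k}$, up to logarithms. This rate cannot be improved even if all the codes are revealed. We also locate the regularity at which the ambiguity becomes unavoidable: a positive density with modulus of continuity $\log^{-a}(1/t)$ and no nontrivial bi-Lipschitz automorphism exists if and only if $a\le1$. The same exponent is the threshold in the Burago--Kleiner--McMullen theorem on prescribed Jacobians.
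\end{abstract}

\section{Introduction}

An autoencoder describes each observation by a short code and rebuilds the observation from it. The Wasserstein autoencoder \cite{WAE} also asks that the codes follow a prescribed law. Given a data law $\mu$ on $\R^d$ and a prior $\rho$ on $\R^k$, it seeks an encoder $E$ and a decoder $D$ such that $E_\#\mu$ is close to $\rho$ and $(D\circ E)_\#\mu$ is close to $\mu$. Chakrabarty, Basu and Das \cite{CBD} study this as a pair of density estimation problems. They single out Lipschitz maps as those that carry estimates faithfully between the two spaces.

Their analysis starts from an obstruction. If an invertible map $T$ preserves $\rho$, then $(T^{-1}\circ E,D\circ T)$ has zero loss whenever $(E,D)$ does. A Gaussian or uniform prior in dimension $k\ge2$ has an infinite-dimensional family of smooth maps of this kind. Two perfect training runs may therefore give unrelated codes to the same observation. Both distributions may even be matched exactly while $D\circ E$ shuffles the data. Guarantees on distributions thus leave open whether a representation has been learned.

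We ask whether a suitable prior can remove the obstruction, with no restriction on the maps beyond a Lipschitz bound. For priors with a positive continuous density this looks unlikely. Such a prior is almost uniform on every small ball. Jumps and kinks in the density would not help either, because the Jacobian of a Lipschitz map can absorb them. Nevertheless the answer is yes, and in a strong quantitative form: for a suitable prior, estimating the maps is no harder than estimating the distributions, up to logarithms.

\subsection{On Related Literature}

Statistical guarantees for WAEs are given in \cite{CD,CBD,CB}. These works bound the latent and reconstruction losses. Chakraborty and Bartlett \cite{CB} assume that a true encoder and decoder exist, but their bounds concern the value of the objective and not the distance to that pair. The action of automorphisms on the set of solutions was described by Moriakov, Adler and Teuwen \cite{MAT} for CycleGAN. The same phenomenon underlies the impossibility theorems for nonlinear independent component analysis \cite{HP} and for unsupervised disentanglement \cite{Loc}.

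Positive results on identifiability typically add side information or narrow the class of maps. Khemakhem et al.\ \cite{KKMH} use an auxiliary variable. Buchholz et al.\ \cite{BBS} study classes such as conformal maps. Kivva et al.\ \cite{Kivva} combine mixture priors with piecewise affine decoders. Closest in spirit to our work are results that use a singularity of the latent density which the decoder is too smooth to erase. Barin-Pacela et al.\ \cite{BP} recover quantized factors from discontinuities under diffeomorphisms, and Manring and Huang \cite{MH} use kinks under real analytic maps. We need a feature that survives every Lipschitz map, including maps that fold.

On the line, two nondecreasing maps satisfy $\|f-g\|_{L^s(\rho)}=W_s(f_\#\rho,g_\#\rho)$. This identity is the basis of uncoupled isotonic regression \cite{RW}. Our main inequality is a multivariate counterpart without a shape constraint.

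\subsubsection{A Note on Prescribed Jacobians}

The feature we use comes from geometric analysis. A positive H\"older function is locally the Jacobian of a $C^1$ diffeomorphism \cite{Moser,DM}. The constructions in \cite{RY,BK2} give bi-Lipschitz solutions when the oscillations are summable over dyadic scales, which is Dini's condition. In contrast, Burago and Kleiner \cite{BK} and McMullen \cite{McM} found densities bounded above and below that are not Jacobians of bi-Lipschitz maps, and these can be continuous. Dymond, Kalu\v{z}a and Kopeck\'a \cite{DKK} extended the obstruction to non-injective maps. Dymond and Kalu\v{z}a \cite{DK} extended it to homeomorphisms slightly worse than Lipschitz, and Tak\'a\v{c} \cite{Tak} to sums of Jacobians.

We borrow the central device of \cite{BK,McM}: an oscillation of the Jacobian along a segment forces a shorter segment to be stretched more. We also use the decomposition of a map into sheets from \cite{DKK,BoK}. The usual convexity argument turns an oscillation of size $\epsilon$ into a gain in stretch of order $\epsilon^2$. By testing all directions at once we obtain a gain of order $\epsilon$, which gives the sharp exponent.

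\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We construct priors, arbitrarily close to any given positive continuous density, that satisfy a reverse transport inequality for all Lipschitz maps [Theorem \ref{thm:main}]. One prior serves all Lipschitz constants and all Wasserstein orders. It follows that a generic continuous density is preserved by no Lipschitz map except the identity [Corollary \ref{cor:generic}].
\item We determine, on the scale of moduli $\log^{-a}(1/t)$, how regular a prior without bi-Lipschitz automorphisms can be [Theorem \ref{thm:threshold}]. To our knowledge the critical exponent $a=1$ is new for the prescribed Jacobian problem as well.
\item For an arbitrary data law, we show that the Lipschitz autoencoders with loss at most $t$ form a set of diameter $O(t\log^3(1/t))$. Each of them also reconstructs individual observations to this accuracy on average [Theorem \ref{thm:unique}].
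\item We bound the error of the trained encoder and decoder under adversarial perturbation of the sample. The bound matches, up to logarithms, a lower bound for estimators that are shown the true codes [Theorem \ref{thm:rate}].
\end{enumerate}
All proofs are in the Appendix.

\section{Preliminaries}

Throughout, $k\ge2$ and $I=[0,1]^k$. Norms on $\R^k$ and $\R^d$ are Euclidean, $B(x,r)$ is an open ball, and $|A|$ is the Lebesgue measure of a set $A$. We write $T_\#\rho$ for the push-forward, $W_s$ for the Wasserstein distance of order $s\in[1,\infty]$, and $\Jac S=\det\nabla S$. Put
\[
\Lambda(t)=3+\max\{0,\log(1/t)\},\qquad \Psi(t)=t\Lambda(t)^3,\qquad \Psi(0)=0 .
\]
The function $\Psi$ is increasing, $\Psi(t)\ge t$, and $\Psi(Ct)\le C\Psi(t)$ for $C\ge1$. A function $f$ has \emph{modulus} $\omega$ if $|f(x)-f(y)|\le C\omega(|x-y|)$ for some $C$ and all $x\ne y$.

\begin{definition}[Rigid prior]
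A law $\rho$ on $I$ is \emph{rigid} if the identity is the only Lipschitz map $T:I\to\R^k$ with $T_\#\rho=\rho$.
\end{definition}

\subsection{Problem Setup and Background}

For $L\ge1$, let $\mathcal A_L$ be the set of pairs of $L$-Lipschitz maps $E:\R^d\to\R^k$ and $D:\R^k\to\R^d$. For a law $\mu$ with finite first moment, we use the objective of \cite{CBD} with $W_1$ as the latent discrepancy:
\begin{equation}\label{eq:loss}
\mathcal L_\mu(E,D)=W_1\big(\mu,(D\circ E)_\#\mu\big)+W_1(E_\#\mu,\rho).
\end{equation}
A fixed positive weight on the second term would only change constants.

\begin{remark}[Other losses]
The pointwise reconstruction cost $\int|D(E(x))-x|\,d\mu$ dominates the first term of \eqref{eq:loss}. For laws on $I$, $W_1$ is at most a constant times the total variation distance, and hence at most a constant times the square root of the Jensen--Shannon divergence. For a kernel whose native space is the Sobolev space $H^\alpha(\R^k)$, $\alpha>k/2$, mollifying the critic gives $W_1\le C\,\mathrm{MMD}^{1/\alpha}$ on $I$. So for encoders with values in $I$, a small value of any of these objectives makes \eqref{eq:loss} small.
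\end{remark}

\subsection{Latent and Data Distributions}

As in \cite{CBD}, the prior has compact convex support and a density bounded away from zero.

\begin{assumption}[Admissible prior]\label{as:prior}
The law $\rho$ has a continuous, strictly positive density $p$ on $I$. We call such densities \emph{admissible}.
\end{assumption}

A model for the data is needed only when we speak of a true encoder and decoder.

\begin{assumption}[Latent variable model]\label{as:model}
We have $\mu=D^*_\#\rho$, where $(E^*,D^*)\in\mathcal A_L$ and $E^*\circ D^*=\id$ on $I$.
\end{assumption}

By Kirszbraun's theorem, this allows $D^*$ to be any $L$-bi-Lipschitz embedding of $I$ in $\R^d$.

\section{Latent Space Rigidity}

Every map $T$ couples $\rho$ with $T_\#\rho$, so $W_s(T_\#\rho,\rho)\le\|T-\id\|_{L^s(\rho)}$. Our main result reverses this inequality.

\begin{theorem}[Reverse Transport Inequality]\label{thm:main}
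Let $p_0$ be an admissible density and $\varepsilon>0$. There is an admissible density $p$ with $\|p-p_0\|_\infty\le\varepsilon$ whose law $\rho$ has the following property. For each $L\ge1$ there is $C=C(\rho,L)$ such that
\begin{equation}\label{eq:main}
\|T-\id\|_{L^s(\rho)}\le C\,\Psi\big(W_s(T_\#\rho,\rho)\big)
\end{equation}
for every $L$-Lipschitz map $T:I\to\R^k$ and every $s\in[1,\infty]$. In particular, $\rho$ is rigid.
\end{theorem}

In other words, every Lipschitz map is an optimal transport from $\rho$ to its image, up to a logarithmic factor in the cost. The base density $p_0$ may be uniform or a truncated Gaussian.

\begin{corollary}[Rigidity is Generic]\label{cor:generic}
The densities of rigid laws form a dense $G_\delta$ subset of the admissible densities, in the uniform norm.
\end{corollary}

\begin{remark}[Limits of the theorem]\label{rem:limits}
Call a map a \emph{twist} if it has the form $z\mapsto z_0+\exp(\vartheta(|z-z_0|)\mathsf A)(z-z_0)$, with $\mathsf A$ skew-symmetric and $\vartheta$ smooth and compactly supported. Twists are bi-Lipschitz and preserve Lebesgue measure.
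\begin{enumerate}[(a)]
\item No admissible prior satisfies \eqref{eq:main} with $t$ in place of $\Psi(t)$. A fixed twist, rescaled to a ball of radius $r\to0$, has $\|T-\id\|_{L^1(\rho)}\asymp r^{k+1}$. It changes the density only in that ball and only by $o(1)$, so $W_1(T_\#\rho,\rho)=o(r^{k+1})$.
\item An admissible product prior is never rigid, since its marginal distribution functions give a bi-Lipschitz map to the uniform law. So there is no conflict with \cite{HP,Loc}. The same reason excludes $k=1$.
\item Lipschitz cannot be relaxed to H\"older. By \cite{RY}, an admissible prior is carried to the uniform law by a homeomorphism that is bi-H\"older of every exponent below one. Conjugating a twist by it gives an automorphism with the same regularity.
\end{enumerate}
\end{remark}

\subsection{Landmarks}

The prior is built from small copies of a pattern that a Lipschitz map cannot create from a flat density.

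\begin{lemma}[Functions that are not Jacobians]\label{lem:nonjac}
\leavevmode
\begin{enumerate}[(i)]
\item There is a continuous $P:\R^k\to[-1,1]$ that on no ball agrees almost everywhere with a finite linear combination of Jacobians of Lipschitz maps.
\item There is a function $\R^k\to[\frac12,\frac32]$ with modulus $\Lambda^{-1}$ that on no ball agrees almost everywhere with the Jacobian of a Lipschitz map.
\end{enumerate}
\end{lemma}

Part (i) is close to results in \cite{DKK,Tak}, and we prove it along with part (ii). Fix $P$ as in (i). Fix also $M$-Lipschitz functions $P_M:\R^k\to[-1,1]$, $M\in\mathbb N$, that vanish outside $B(0,1)$ and converge to $P$ in $L^1(B(0,1))$. We call a rescaled copy of $P_M$ a \emph{landmark}. The next lemma says that if a landmark appears in a push-forward, even approximately, then the source density is not flat near some preimage of it.

\begin{lemma}[Landmarks Cannot be Created]\label{lem:landmark}
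Given $L\ge1$, every sufficiently large $M$ has the following property. Let $K\subset\R^k$ be a closed axis-parallel cube of side at least $1$. Let $w:K\to[1/L,L]$ be measurable, $T:K\to\R^k$ be $L$-Lipschitz, and $c\in[0,L]$. Suppose that
\begin{equation}\label{eq:seen}
\Big|\int_K(\phi\circ T)\,w-\int\phi\,(c+P_M/L)\Big|\le\frac1M
\end{equation}
for all $1$-Lipschitz $\phi$ vanishing outside $B(0,1)$. Then some $x\in K$ satisfies
\[
|T(x)|<1\qquad\text{and}\qquad \inf_{c'\in\R}\int_{K\cap B(x,M)}|w-c'|>\frac1M .
\]
\end{lemma}

To prove Theorem \ref{thm:main}, we colour a grid periodically and put a landmark at each grid point, using very different sizes for different colours. At the scale of one colour, larger landmarks look flat and smaller ones have negligible volume. Lemma \ref{lem:landmark} and a counting argument then show that a map which nearly preserves $\rho$ preserves the colour of most grid points. If the period is long compared with the Lipschitz constant, the map must act as a translation on neighbouring points of this kind. A sequence of nested grids forces these translations to vanish.

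\subsection{Regularity of Rigid Priors}

The density in Theorem \ref{thm:main} is continuous but rough. The next result shows how much roughness uniqueness requires.

\begin{theorem}[Critical Modulus of Continuity]\label{thm:threshold}
\leavevmode
\begin{enumerate}[(i)]
\item There is an admissible density with modulus $\Lambda^{-1}$ whose law is preserved by no injective Lipschitz map other than the identity.
\item There is an admissible density with modulus $\Lambda^{-1/2}$ whose law is rigid.
\item Let an admissible density have a nondecreasing modulus $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$. Then it is the Jacobian of a bi-Lipschitz map, and the bi-Lipschitz bijections of $I$ preserving its law act transitively on the interior of $I$.
\end{enumerate}
\end{theorem}

The modulus $\Lambda^{-a}$ satisfies the integral condition exactly when $a>1$. Hence an admissible density with modulus $\Lambda^{-a}$ and no nontrivial bi-Lipschitz automorphism exists if and only if $a\le1$. By Lemma \ref{lem:nonjac}(ii), the same is true of admissible densities that are not bi-Lipschitz Jacobians. Part (iii) is essentially known \cite{RY,BK2}, and we include a short proof by Moser's method.

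\section{Reconstruction and Uniqueness}

From now on $\rho$ is a prior given by Theorem \ref{thm:main}. If a decoder nearly carries $\rho$ to $\mu$ and an encoder nearly carries $\mu$ to $\rho$, their composition nearly preserves $\rho$. This holds even when the two maps come from different training runs, and it leads to the following result.

\begin{theorem}[Uniqueness and Stability of Solutions]\label{thm:unique}
Let $\mu$ be any law on $\R^d$ with finite first moment. Suppose that $(E,D)$ and $(E',D')$ belong to $\mathcal A_L$ and both have loss $\mathcal L_\mu$ at most $t$. Then
\[
\|E-E'\|_{L^1(\mu)}+\|D-D'\|_{L^1(\rho)}+\|D\circ E-\id\|_{L^1(\mu)}\le C\,\Psi(t),
\]
where $C$ depends only on $\rho$ and $L$.
\end{theorem}

Taking $t=0$ shows that there is at most one Lipschitz pair with zero loss, as maps on the supports of $\mu$ and $\rho$. The last term shows that matching distributions already forces pointwise reconstruction. The constant depends neither on $\mu$ nor on the ambient dimension.

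Under the latent variable model, each of the two matching problems determines its own map.

\begin{corollary}\label{cor:separate}
Under Assumption \ref{as:model}, all $(E,D)\in\mathcal A_L$ satisfy
\[
\|E-E^*\|_{L^1(\mu)}\le C\,\Psi\big(W_1(E_\#\mu,\rho)\big),\qquad
\|D-D^*\|_{L^1(\rho)}\le C\,\Psi\big(W_1(D_\#\rho,\mu)\big).
\]
\end{corollary}

The first bound says that latent consistency alone recovers the true code. The second also applies to the generator of a Wasserstein GAN.

\section{Estimation under Distribution Shift}

Let Assumption \ref{as:model} hold, and let $Z_1,\dots,Z_n$ be independent draws from $\rho$. An adversary who sees them reports points $X_1,\dots,X_n$ with
\[
\frac1n\sum_{i=1}^n|X_i-D^*(Z_i)|\le\eta .
\]
The case $\eta=0$ is ordinary sampling from $\mu$. Let $\hat\mu_n$ be the empirical law of the $X_i$. The risk of an estimator is
\[
\mathcal R(\hat E,\hat D)=\mathbb E\big[\|\hat E-E^*\|_{L^1(\mu)}+\|\hat D-D^*\|_{L^1(\rho)}\big].
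\]
No permutation, reparametrization or other alignment is applied before the error is measured. Put $\varrho_n=n^{-1/k}$ if $k\ge3$, and $\varrho_n=n^{-1/2}\log(1+n)$ if $k=2$.

\begin{theorem}[Recovery at the Supervised Rate]\label{thm:rate}
\leavevmode
\begin{enumerate}[(i)]
\item Let the estimator $(\hat E,\hat D)\in\mathcal A_L$ minimize $\mathcal L_{\hat\mu_n}$ over $\mathcal A_L$ up to an error $\Delta\ge0$. Then
\[
\mathcal R(\hat E,\hat D)\le C(\rho,L)\,\Psi(\varrho_n+\eta+\Delta).
\]
\item Let $L\ge2$ and $d\ge k$. For every estimator based on the labelled pairs $(Z_i,X_i)_{i\le n}$, there are a model satisfying Assumption \ref{as:model} and an adversary for which
\[
\mathcal R(\hat E,\hat D)\ge c(\rho)\,(n^{-1/k}+\eta),\qquad c(\rho)>0 .
\]
\end{enumerate}
\end{theorem}

Thus revealing all the codes improves the minimax risk by at most a power of a logarithm. By contrast, for a prior with a Dini continuous density and $L$ large, Theorem \ref{thm:threshold}(iii) gives two different models with the same data law. The minimax risk without labels then does not tend to zero.

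\section{Discussion and Future Work}

An arbitrarily small uniform perturbation of the prior turns guarantees on distributions into guarantees on maps, for the whole Lipschitz class and at nearly the same rate. The familiar non-uniqueness is forced by Dini continuity or by product structure, and it is absent for a generic continuous prior.

The results have three limitations. First, Lemma \ref{lem:landmark} is proved by compactness, so the constants are not effective, and the construction is not a practical recipe. Second, we say nothing about the cost of minimizing the objective. Third, Assumption \ref{as:model} requires the data to come from the prior in use. For other data laws Theorem \ref{thm:unique} still applies, but only down to the smallest loss that $\mathcal A_L$ can attain.

Several questions remain. For maps that may fold, Theorem \ref{thm:threshold} places the critical exponent in $[\frac12,1]$ without determining it. For bi-Lipschitz maps the exponent is $1$, but we do not know whether Dini's condition is the exact dividing line among general moduli. The best power of the logarithm in \eqref{eq:main} is also open.

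\section*{Appendix: Technical Proofs}

We use Kirszbraun's theorem, the change of variables formula, and the fact that the Jacobian of a bi-Lipschitz map on a ball has almost everywhere the same sign. We also use the identity
\begin{equation}\label{eq:null}
\int\det(\nabla f_1,\dots,\nabla f_k)=0,
\end{equation}
valid for Lipschitz functions when $f_1$ has compact support. The mean of $f$ on a set $Q$ is written $\langle f\rangle_Q$.

A Lipschitz map is \emph{regular} if, for some $C$, the preimage of every ball of radius $r$ can be covered by $C$ balls of radius $Cr$. We need the following result \cite[Proposition 2.15]{DKK}, which builds on \cite{BoK}.
\begin{quote}
Let $U\subset\R^k$ be nonempty and open, and let $F:\overline U\to\R^k$ be Lipschitz regular. Then there is a nonempty open $V\subset F(\overline U)$ such that $F^{-1}(V)$ is a finite disjoint union of open sets, each mapped onto $V$ by $F$ as a bi-Lipschitz homeomorphism.
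\end{quote}

\begin{alemma}[Sheets]\label{lem:sheets}
Let $K\subset\R^k$ be a finite disjoint union of compact boxes with nonempty interior. Let $w$ be a measurable function on $K$ bounded between positive constants, and let $F:K\to\R^k$ be Lipschitz. Suppose that $F_\#(w\,dx)$ has a bounded density $f$ on a ball $B$. Then there are a ball $V\subset B$ and bi-Lipschitz maps $S_1,\dots,S_m:V\to K$, $m\ge0$, with disjoint images and $F\circ S_i=\id$, such that
\[
f=\sum_{i=1}^m\pm(w\circ S_i)\Jac S_i\qquad\text{a.e.\ on }V,
\]
with constant signs.
\end{alemma}

\begin{proof}
Let $B'$ be the concentric ball of half the radius, and let $U=\operatorname{int}K\cap F^{-1}(B')$. If $U$ is empty, take $V=B'$ and $m=0$. Otherwise we check that $F|_{\overline U}$ is regular. Since $K$ is bounded, only small radii $r$ matter.

Take $r$-separated points $x_j\in\overline U\cap F^{-1}(B(y,r))$. The sets $K\cap B(x_j,r/2)$ are disjoint and have measure at least $cr^k$. They are mapped into $B(y,(1+\Lip F)r)$, which lies in $B$ when $r$ is small. Since $f$ is bounded, the number of the points $x_j$ is bounded. A maximal such family gives the required cover.

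Apply the quoted result and shrink $V$ to a ball. It lies in $B'$. Let the $S_i$ be the inverse branches over $V$. Their images cover the preimage of $V$ in $K$ up to the null set $\partial K$, and a change of variables gives the formula.
\end{proof}

For a map $S$ on a ball $B$, define its stretch at scale $\ell$ by
\[
A(S;\ell,B)=\sup\big\{|S(z)-S(z')|/\ell:\ z,z'\in B,\ |z-z'|=\ell\big\}.
\]
By the triangle inequality, the stretch does not decrease when $\ell$ is divided by a positive integer.

\begin{alemma}[Gain in Stretch]\label{lem:step}
Let $N\ge N_0(k)$ be an integer and $\delta=N^{-2k-6}$. There are functions $g,\theta$ on $\R^k$ with the following properties.
\begin{enumerate}[(a)]
\item We have $|g|\le\theta\le1$, and both functions are $4/(N^2\delta)$-Lipschitz. The set $\{\theta\ne0\}$ is $\Z^k$-periodic and has density at most $N^{-2}$.
\item Let $S=(S_1,\dots,S_m):B(x,3)\to(\R^k)^m$ be $L$-Lipschitz, $c_0,\dots,c_m\in[-L,L]$ and $0<\epsilon\le1$. Suppose that
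\begin{equation}\label{eq:defect}
\one_{\{\theta=1\}}\,\Big|\sum_{i=1}^mc_i\Jac S_i-c_0-\epsilon g\Big|
\end{equation}
has mean at most $L/N$ on every ball of radius $\delta$ in $B(x,3)$. Let $\kappa=2$, or let $\kappa=m=1$. Then, whenever $|y-x|=1$,
\[
A(S;\delta,B(x,3))\ge|S(y)-S(x)|+\epsilon^\kappa/C-C/N,\qquad C=C(k,m,L).
\]
\end{enumerate}
\end{alemma}

\begin{proof}
\emph{Construction.} Put $w=N^3\delta$, $\lambda=N^2\delta$ and $\tau=N\delta$. Consider all segments $\sigma$ with endpoints in $N^{-1}\Z^k$ and length in $[\frac12,2]$. Give each a unit direction $\xi_\sigma$, the same for parallel segments. Define
\[
\theta_\sigma(z)=\min\{1,(2-\dist(z,\sigma)/w)_+\},\qquad g_\sigma(z)=\theta_\sigma(z)\sin(\xi_\sigma\cdot z/\lambda),
\]
\[
\theta=\max_\sigma\theta_\sigma,\qquad g=\max_\sigma(g_\sigma)_+-\max_\sigma(g_\sigma)_- .
\]
The pointwise and Lipschitz bounds in (a) are immediate. At most $C_kN^{2k}$ segments meet a given ball of radius $4$. Hence $\{\theta\ne0\}$ has density at most $C_kN^{2k}w^{k-1}\le C_kN^{-3}$. This proves (a) for large $N$.

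For (b), choose a segment $\sigma=[a,a']$ whose endpoints are within $\sqrt k/N$ of $x$ and $y$, labelled so that $a'-a$ points along $\xi_\sigma$. Rotate coordinates so that $\xi_\sigma=e_1$. Let $Q\subset B(x,2)$ be the open cylinder with axis $\sigma$ and radius $w$. Then $\theta=1$ on $Q$. Put
\[
\zeta=\dist(\cdot,\R^k\setminus Q)/w,\qquad \psi(z)=\zeta(z)\sin(z_1/\lambda),\qquad f=\sum_ic_i\Jac S_i .
\]
We have $0\le\zeta\le1$, $|\nabla\zeta|\le1/w$ and $\langle\zeta\rangle_Q\ge2c$ for some $c=c(k)>0$. We bound $\langle\psi f\rangle_Q$ from both sides.

\emph{Lower bound.} Two nonparallel integer vectors of length at most $2N$ make an angle with sine at least $1/(4N^2)$. So a line parallel to $\sigma$ meets the $2w$-neighbourhood of a nonparallel segment in length at most $16N^2w$. Outside these neighbourhoods, $g=\sin(z_1/\lambda)$ on $Q$. This equality therefore fails on at most a fraction $CN^{2k+2}w=C/N$ of $Q$.

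Integration by parts in $z_1$ bounds both $|\langle\psi\rangle_Q|$ and $|\langle\zeta\cos(2z_1/\lambda)\rangle_Q|$ by $\lambda/w=1/N$. Hence $\langle\psi g\rangle_Q\ge c-C/N$. The $\delta$-neighbourhood of $Q$ has measure at most $C|Q|$, so by Fubini's theorem \eqref{eq:defect} has mean at most $C/N$ on $Q$. Together these give
\begin{equation}\label{eq:lower}
\langle\psi f\rangle_Q\ge c\,\epsilon-C/N .
\end{equation}

\emph{Upper bound.} Write $A_0=|S(y)-S(x)|$ and $A_1=A(S;\delta,B(x,3))$. Let $F=(F_1,\dots,F_m)$ be the mollification of $S$ at scale $\tau$. Then $|F-S|\le L\tau$ and $|\nabla^2F|\le C/\tau$. Near $Q$, the difference quotients of $F$ at distance $\delta$ are at most $A_1$. Taylor's formula gives
\[
\|\nabla F\|_{\mathrm{op}}\le A:=A_1+C/N\qquad\text{on }Q .
\]
Let $v$ be a unit vector with $v\cdot(S(a')-S(a))=|S(a')-S(a)|$. Integrating along the lines parallel to $\sigma$ gives $\langle v\cdot\partial_1F\rangle_Q\ge A_0-C/N$. So the function $u=A-v\cdot\partial_1F$ satisfies
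\begin{equation}\label{eq:slack}
u\ge0\ \text{ on }Q,\qquad \langle u\rangle_Q\le A_1-A_0+C/N .
\end{equation}

We apply \eqref{eq:null} twice. First, replace the components of $S_i$ by those of $F_i$ one at a time, taking for $f_1$ the product of $\psi$ and the difference of the two components. Since $|\nabla\psi|\le2/\lambda$, we obtain
\begin{equation}\label{eq:moll}
|\langle\psi(\Jac S_i-\Jac F_i)\rangle_Q|\le C\tau/\lambda=C/N .
\end{equation}
Second, take $f_1=-\lambda\zeta\cos(z_1/\lambda)$, whose gradient is $\psi e_1+O(1/N)$ on $Q$, and let $f_2,\dots,f_k$ be components of $F$. This gives
\begin{equation}\label{eq:minor}
|\langle\psi\,\mathfrak m\rangle_Q|\le C/N
\end{equation}
for every $(k-1)\times(k-1)$ minor $\mathfrak m$ of the matrix $(\partial_2F,\dots,\partial_kF)$.

Since $|\partial_1F|\le A$, we have $|\partial_1F-Av|^2\le2Au$. Expanding along the first column shows that $\Jac F_i$ is a combination of such minors with bounded constant coefficients, plus $O(\sqrt u)$. By \eqref{eq:moll} and \eqref{eq:minor},
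\[
|\langle\psi f\rangle_Q|\le C\langle u\rangle_Q^{1/2}+C/N .
\]

If $m=1$ we can do better. Rotate the target so that $v=e_1$. The $(1,1)$ entry of $\nabla F$ is $A-u$, and both the first row and the first column have length at most $A$. So all their other entries are at most $\sqrt{2Au}$ in absolute value. Each term of the determinant that omits the $(1,1)$ entry contains two of these entries. Thus $\Jac F=A\mathfrak m+O(u)$, where $\mathfrak m$ is the minor complementary to the $(1,1)$ entry, and
\[
|\langle\psi f\rangle_Q|\le C\langle u\rangle_Q+C/N .
\]
In both cases \eqref{eq:lower} gives $\epsilon^\kappa\le C\langle u\rangle_Q+C/N$, and \eqref{eq:slack} completes the proof.
\end{proof}

\paragraph{Superposing the scales.}
Fix $\kappa\in\{1,2\}$ and put $\epsilon_\nu=(\nu2^\nu)^{-1/\kappa}$. Choose $\nu_0$ so large that $4^{\nu_0}\ge N_0(k)$ and $\sum_{\nu\ge\nu_0}\epsilon_\nu\le\frac12$. For $\nu\ge\nu_0$, \emph{block} $\nu$ consists of the \emph{levels} $l$ with $2^\nu\le l<2^{\nu+1}$. For these levels put $N_l=4^\nu$. Define scales by
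\[
\ell_{2^{\nu_0}}=1,\qquad \ell_{l+1}=\ell_lN_l^{-2k-6}.
\]
Let $g_l$ and $\theta_l$ be the functions of Lemma \ref{lem:step} for $N=N_l$, evaluated at $z/\ell_l$.

Within each block, start from the zero function and set successively
\[
Y_l=(1-\theta_l)Y_{l-1}+g_l .
\]
Then $|Y_l|\le1$, and $Y_l=g_l$ on $\{\theta_l=1\}$. Let $H_\nu$ be the last function obtained in block $\nu$. Given $2\nu$-Lipschitz cutoffs $\varphi_\nu:\R^k\to[0,1]$, define
\begin{equation}\label{eq:U}
U=\sum_{\nu\ge\nu_0}\epsilon_\nu\varphi_\nu H_\nu .
\end{equation}
This function is continuous and $|U|\le\frac12$.

Let $l$ be a level of block $\nu$. Let $U_{<\nu}$ be the sum over the earlier blocks, and let $O_l=\bigcup_{l'>l}\{\theta_{l'}\ne0\}$. Then, with $C=C(k)$:
\begin{enumerate}[(U1)]
\item $U=U_{<\nu}+\epsilon_\nu\varphi_\nu Y_l$ outside $O_l$;
\item $\Lip U_{<\nu}\le C/(N_l\ell_l)$;
\item $O_l$ occupies at most a fraction $C/N_l$ of any ball of radius at least $\ell_{l+1}$.
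\end{enumerate}
Property (U1) holds by construction. For (U2), level $l'$ adds at most $8/(N_{l'}^2\ell_{l'+1})$ to the Lipschitz constant. These numbers at least double from one level to the next, so their sum over $l'<l$ is at most $C/(N_l\ell_l)$. The cutoffs add at most $\nu^2$, which is absorbed in this bound. For (U3), periodicity bounds the fraction by $C\sum_{\nu'\ge\nu}2^{\nu'}16^{-\nu'}\le C/N_l$.

The function $U$ has modulus $\Lambda^{-1/\kappa}$. Indeed, let $0<t=|z-z'|\le1$ and choose $\nu$ with $\ell_{2^{\nu+1}}<t\le\ell_{2^\nu}$. Then $\Lambda(t)\le C\nu2^\nu$, and (U2) with $l=2^\nu$ gives
\[
|U(z)-U(z')|\le C4^{-\nu}+2\sum_{\nu'\ge\nu}\epsilon_{\nu'}\le C\epsilon_\nu\le C\Lambda(t)^{-1/\kappa}.
\]

\begin{alemma}[Iteration]\label{lem:iterate}
Let $S=(S_1,\dots,S_m)$ be Lipschitz on a ball $V$, with $m=1$ if $\kappa=1$. Let $\mathcal N$ be a set of blocks with $\sum_{\nu\in\mathcal N}1/\nu=\infty$. Then no constant $L$ has the following property: for every level $l$ of a block $\nu\in\mathcal N$ and every ball $B(x,3\ell_l)\subset V$, there are $c_0,\dots,c_m\in[-L,L]$ such that
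\[
\one_{\{\theta_l=1\}}\,\Big|\sum_ic_i\Jac S_i-c_0-\epsilon_\nu g_l\Big|
\]
has mean at most $L/N_l$ on every ball of radius $\ell_{l+1}$ in $B(x,3\ell_l)$.
\end{alemma}

\begin{proof}
Suppose that such an $L$ exists. We may take $L\ge\Lip S$. Write $V=B(x_0,2R)$ and choose $l_1$ with $3\sum_{l\ge l_1}\ell_l<R$. For $l\ge l_1$, put
\[
R_l=R+3\sum_{l_1\le l'<l}\ell_{l'},\qquad A_l=A(S;\ell_l,B(x_0,R_l)).
\]
The sequence $A_l$ is nondecreasing and bounded by $L$. If $l$ lies in a block $\nu\in\mathcal N$, Lemma \ref{lem:step} applied to $S(\ell_l\,\cdot)/\ell_l$ gives
\[
A_{l+1}\ge A_l+\frac1{C\nu2^\nu}-C4^{-\nu}.
\]
So each block $\nu\in\mathcal N$ beyond $l_1$ increases $A_l$ by at least $1/(C\nu)-C2^{-\nu}$. The sum of these increases diverges, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nonjac}]
Take all $\varphi_\nu=1$ in \eqref{eq:U}. By (U1) and (U2),
\[
U=U_{<\nu}(x)+\epsilon_\nu g_l+O(1/N_l+\one_{O_l})\qquad\text{on }B(x,3\ell_l)\cap\{\theta_l=1\}.
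\]
By (U3), the error has mean $O(1/N_l)$ on balls of radius $\ell_{l+1}$. Lemma \ref{lem:iterate} now shows that $P=U$ satisfies (i) when $\kappa=2$, and that $1+U$ satisfies (ii) when $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:landmark}]
Suppose that there are counterexamples $(K_M,w_M,T_M,c_M)$ for infinitely many $M$. Extend each $T_M$ to an $L$-Lipschitz map on $\R^k$, and put
\[
X_M=\{x\in K_M:|T_M(x)|\le\tfrac12\}.
\]

Take $\phi(y)=(1-|y|)_+$ in \eqref{eq:seen}. It shows that $\int(\phi\circ T_M)w_M$ is bounded. For $x\in X_M$, the set $K_M\cap B(x,1/(4L))$ contributes at least $c(k,L)>0$ to this integral. So a maximal $1$-separated subset of $X_M$ has boundedly many points. Pass to a subsequence along which their number is constant and their mutual distances converge in $[0,\infty]$. Group together the points whose distances stay bounded, and pick one point $x_M^\alpha$ from each group. For some fixed $R\ge1$ and all large $M$, the cubes $x_M^\alpha+[-R,R]^k$ are disjoint and cover $X_M$.

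Along a further subsequence, $c_M\to c$, and the following hold for every $\alpha$.
\begin{itemize}
\item The boxes $K_M^\alpha=(K_M-x_M^\alpha)\cap[-R,R]^k$, whose sides are at least $1$, converge to a box $K^\alpha$.
\item The maps $T_M(x_M^\alpha+\cdot)$ converge uniformly on $[-R,R]^k$ to a Lipschitz map $F^\alpha$.
\item There is $c^\alpha\in[1/L,L]$ with $\int_{K_M^\alpha}|w_M(x_M^\alpha+\cdot)-c^\alpha|\to0$. This is because the conclusion of the lemma fails at $x_M^\alpha$.
\end{itemize}
Let $\phi$ be Lipschitz and vanish outside $B(0,\frac12)$. Then $\phi\circ T_M$ vanishes on $K_M\setminus X_M$, and \eqref{eq:seen} gives in the limit
\[
\sum_\alpha c^\alpha\int_{K^\alpha}\phi\circ F^\alpha=\int\phi\,(c+P/L).
\]
Translate the boxes so that they are disjoint, and apply Lemma \ref{lem:sheets} on $B(0,\frac12)$. Each $S_i(V)$ is connected and so lies in a single box, on which the weight is constant. Hence $c+P/L$ is a linear combination of Jacobians on a ball. (If there are no boxes, it is zero.) Since $1=\Jac\id$, this contradicts the choice of $P$.
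\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The notation for levels in this proof is independent of that used above.

\emph{Step 1: parameters.} Let $\beta=5/(4k)$, and let $\omega_0(r)$ be the largest change in $p_0$ over distances at most $r$. Fix a large integer $\nu_0$. For each \emph{stage} $\nu\ge\nu_0$, choose $M=M_\nu$ as in Lemma \ref{lem:landmark} with $L=2^\nu$. Then choose a power of three $\Gamma=\Gamma_\nu\ge9$ such that
\begin{equation}\label{eq:Gamma}
C_0M^k\big(\omega_0(M/\Gamma)+M^2/\Gamma\big)\le\frac1{2M},
\end{equation}
where $C_0=C_0(k)$ is the constant in Step 3. Take both sequences nondecreasing. Put
\[
q=2^\nu+2,\qquad \vartheta=\frac1{4^{k+1}2^\nu M},\qquad \Xi=\frac{32Mq^k\Gamma^{2kq^k}}{\vartheta},\qquad J_\nu=\Xi^{16k}.
\]
Stage $\nu$ consists of the \emph{levels} $j$ with $J_\nu\le j<J_{\nu+1}$. The symbols $M,\Gamma,q,\vartheta,\Xi$ always refer to the stage of the level under discussion.

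Put $h_j=3^{-j}$ at the first level $j=J_{\nu_0}$, and then $h_{j+1}=h_j\Gamma^{-q^k}$. Thus $h_j\le3^{-j}$. Divide $I$ into \emph{$j$-cubes} of side $h_j$, and let $G_j$ be the set of their centres. Since $h_j/h_{j+1}$ is odd, $G_j\subset G_{j+1}$. Split $G_j$ into its classes modulo $qh_j\Z^k$, and number them $i=1,\dots,q^k$.

A \emph{generation} is a pair $\gamma=(j,i)$. Let $G_\gamma$ be the corresponding class, and put
\[
r_\gamma=j^{-\beta}h_j\Gamma^{-i}.
\]
Order the generations lexicographically. Each radius is at most $1/\Gamma$ times the preceding one.

\emph{Step 2: the density.} Let $\chi(z)=\min\{1,(2-|z|)_+\}$, and put
\[
\chi_\gamma(z)=\sum_{a\in G_\gamma}\chi\Big(\frac{z-a}{r_\gamma}\Big),\qquad
P_\gamma(z)=\sum_{a\in G_\gamma}P_M\Big(\frac{z-a}{r_\gamma}\Big).
\]
The balls $B(a,2r_\gamma)$, $a\in G_\gamma$, are disjoint and lie in $I$. So $|P_\gamma|\le\chi_\gamma\le1$. Define successively
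\[
Y_\gamma=(1-\chi_\gamma)Y_\gamma^-+P_\gamma ,
\]
where $Y_\gamma^-$ is the function of the preceding generation, or zero if $\gamma$ is the first of its stage. Then $|Y_\gamma|\le1$. Let $Y^{(\nu)}$ be the last function of stage $\nu$, and set
\[
\tilde p=p_0+\sum_{\nu\ge\nu_0}2^{-\nu}Y^{(\nu)},\qquad \tilde\rho=\tilde p\,dz,\qquad p=\tilde p/\tilde\rho(I).
\]
The series converges uniformly. Take $\nu_0$ so large that $\|p-p_0\|_\infty\le\varepsilon$, that $\tilde\rho(I)\le2$, and that every function within $2^{1-\nu_0}$ of $p_0$ has values in $[2^{-\nu_0},2^{\nu_0}]$. Then $p$ is admissible.

\emph{Step 3: the density at the scale of one generation.} Fix $\gamma=(j,i)$ in stage $\nu$, and write $r=r_\gamma$. Put
\[
f=p_0+\sum_{\nu'<\nu}2^{-\nu'}Y^{(\nu')},\qquad O=\bigcup_{\gamma'>\gamma}\{\chi_{\gamma'}\ne0\}.
\]
The function $\tilde p-f-2^{-\nu}Y_\gamma$ vanishes outside $O$ and is bounded by $2$. The functions $f-p_0$ and $Y_\gamma^-$ have Lipschitz constant at most
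\[
\sum_{\gamma'<\gamma}2M/r_{\gamma'}\le4M/(\Gamma r).
\]
For a later generation $\gamma'=(j',i')$, at most $C(1+Mr/h_{j'})^k$ of its balls meet a given ball $B(z,Mr)$. Since $\sum_{j'}(j')^{-\beta k}<\infty$,
\[
|O\cap B(z,Mr)|\le C\sum_{\gamma'>\gamma}r_{\gamma'}^k+C(Mr)^k\sum_{\gamma'>\gamma}(r_{\gamma'}/h_{j'})^k\le C(Mr/\Gamma)^k .
\]
Here $C$ depends only on $k$. Also $r\le1/\Gamma$. Therefore, for every $z\in I$,
\begin{multline}\label{eq:flat}
\int_{I\cap B(z,Mr)}\Big|\tilde p(y)-f(z)-2^{-\nu}\big[(1-\chi_\gamma(y))Y_\gamma^-(z)+P_\gamma(y)\big]\Big|\,dy\\
\le C_0(Mr)^k\big(\omega_0(M/\Gamma)+M^2/\Gamma\big)\le\frac{r^k}{2M},
\end{multline}
by \eqref{eq:Gamma}. We use two special cases.
\begin{enumerate}[(F1)]
\item If $\dist(z,G_\gamma)\ge(M+2)r$, then $\tilde p$ is within $r^k/(2M)$ of a constant in $L^1(I\cap B(z,Mr))$.
\item If $a\in G_\gamma$, then $\tilde p$ is within $r^k/(2M)$ of $f(a)+2^{-\nu}P_M((\cdot-a)/r)$ in $L^1(B(a,r))$.
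\end{enumerate}

\emph{Step 4: most grid points stay in their class.} Let $T$ be $L$-Lipschitz, $s<\infty$, and $t=W_s(T_\#\rho,\rho)$. Choose a coupling $\pi$ of $T_\#\tilde\rho$ and $\tilde\rho$ with $\int|y-y'|^s\,d\pi\le2t^s$. Fix a level $j_0>J_{\nu_0}$ whose stage satisfies $2^\nu\ge L$, and consider only levels $j\ge j_0$.

For $\gamma=(j,i)$, call $a\in G_\gamma$ \emph{good} if $\dist(T(a),G_\gamma)\le h_{j+1}$. Let $b_j$ be the number of points of $G_j$ that are not good. We claim that
\begin{equation}\label{eq:bad}
h_{j-1}\big(b_jh_{j-1}^k\big)^{1/s}\le j^2t .
\end{equation}

Fix $\gamma$ and write $r=r_\gamma$. For $a\in G_\gamma$, let $\pi_a$ be the $\pi$-measure of the pairs $(y,y')$ with $|y-y'|>\vartheta r$ and at least one member in $B(a,r)$. Let $\phi$ be $1$-Lipschitz and vanish outside $B(0,1)$, so that $|\phi|\le1$. Put $\phi_a=\phi((\cdot-a)/r)$. Splitting the pairs according to whether $|y-y'|\le\vartheta r$, we get
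\[
\Big|\int\phi_a\circ T\,d\tilde\rho-\int\phi_a\,d\tilde\rho\Big|
\le\vartheta\,\tilde\rho(B(a,2r))+2\pi_a\le\frac{r^k}{4M}+2\pi_a .
\]

Suppose that $\pi_a\le r^k/(8M)$. By (F2), the hypothesis \eqref{eq:seen} then holds, with $2^\nu$ in place of $L$, for the cube $I/r$, the weight $\tilde p(r\,\cdot)$, the map $(T(r\,\cdot)-a)/r$ and the constant $f(a)$. Lemma \ref{lem:landmark} and (F1) give $z\in I$ and $a'\in G_\gamma$ with $|T(z)-a|<r$ and $|z-a'|<(M+2)r$. Hence
\[
|T(a')-a|\le4M2^\nu r\le\Xi j^{-\beta}h_{j+1}\le h_{j+1}.
\]
So $a'$ is good. Distinct points $a$ give distinct points $a'$, because $h_j>2h_{j+1}$.

It follows that the number of points of $G_\gamma$ that are not good is at most the number of $a\in G_\gamma$ with $\pi_a>r^k/(8M)$. By Markov's inequality, $\sum_a\pi_a\le4(t/(\vartheta r))^s$. So this number is at most $32Mr^{-k}(t/(\vartheta r))^s$. Sum over the $q^k$ classes, and use $r\ge j^{-\beta}h_{j-1}\Gamma^{-2q^k}$. This yields
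\[
b_jh_{j-1}^k\le\Xi j^{\beta k}\big(\Xi j^\beta t/h_{j-1}\big)^s .
\]
The left side of \eqref{eq:bad} is therefore at most $\Xi^2j^{\beta(k+1)}t$. Since $\beta(k+1)\le15/8$ and $\Xi^2\le j^{1/8}$, the claim follows.

\emph{Step 5: from classes to positions.} Let $u=T-\id$, which is $(L+1)$-Lipschitz. For a good point $a\in G_j$, there is $v_j(a)\in qh_j\Z^k$ such that
\[
a+v_j(a)\in G_j,\qquad |u(a)-v_j(a)|\le h_{j+1}.
\]
If $a$ and $a'$ are good and $|a-a'|=h_j$, then
\[
|v_j(a)-v_j(a')|\le(L+1)h_j+2h_{j+1}<qh_j .
\]
So $v_j$ takes the same value at good neighbours.

Put $t_0=h_{j_0-1}^{k+1}/(2j_0^2)$. If $t>t_0$, then \eqref{eq:main} is immediate, because $|\int u\,d\rho|\le t$ gives $\|u\|_\infty\le t+(L+1)\sqrt k$. So assume that $t\le t_0$. Then \eqref{eq:bad} gives $b_{j_0}=0$, and $v_{j_0}$ is constant. Translation by this constant maps the finite set $G_{j_0}$ into itself, so $v_{j_0}=0$.

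Call a $j$-cube \emph{pinned} if $|u|\le h_{j+1}$ at its centre. On a pinned $j$-cube, $|u|\le Ch_j$ with $C=1+(L+1)\sqrt k$. We have shown that every $j_0$-cube is pinned. Now let $j>j_0$, and let $Q$ be a pinned $(j-1)$-cube in which all points of $G_j$ are good. Then $v_j$ is constant on $G_j\cap Q$. The centre of $Q$ belongs to $G_j$, and there $|v_j|\le h_j+h_{j+1}<qh_j$. So $v_j=0$ on $G_j\cap Q$, and all $j$-cubes in $Q$ are pinned.

Let $\Omega_j$ be the union of the $(j-1)$-cubes that contain a point of $G_j$ which is not good. Then $|\Omega_j|\le b_jh_{j-1}^k$. Follow the cubes containing a given point down to the first level $j$ at which the point lies in $\Omega_j$. This gives, for every $J\ge j_0$,
\[
|u|\le Ch_J+C\sum_{j=j_0+1}^Jh_{j-1}\one_{\Omega_j}\qquad\text{on }I .
\]
By Minkowski's inequality, \eqref{eq:bad} and the boundedness of $p$,
\[
\|u\|_{L^s(\rho)}\le C'\,(3^{-J}+J^3t).
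\]
Take $J=j_0+\lceil\Lambda(t)\rceil$ if $t>0$, and let $J\to\infty$ if $t=0$. This proves \eqref{eq:main} with a constant independent of $s$. The case $s=\infty$ follows by letting $s\to\infty$, since $W_s\le W_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
A continuous map that preserves an admissible law takes $I$ into $I$. For $L\in\mathbb N$, consider the admissible densities whose law is preserved by some $L$-Lipschitz $T:I\to I$ with $\|T-\id\|_\infty\ge1/L$. By the Arzel\`a--Ascoli theorem, they form a relatively closed set. The densities of rigid laws are the complement of the union of these sets, and they are dense by Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We prove (i) with $\kappa=1$ and (ii) with $\kappa=2$, using the function \eqref{eq:U}. List all balls with rational centre and radius as $V_1,V_2,\dots$, with repetitions, so that $V_j$ has radius at least $1/j$. Let $V_j'$ be the concentric ball of half the radius. Let $\mathcal N_j$ be the set of blocks $\nu$ that are odd multiples of $2^{j-1}$. These sets partition the blocks, and $\sum_{\nu\in\mathcal N_j}1/\nu=\infty$ for each $j$.

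For $\nu\in\mathcal N_j$ we have $j\le\nu$. So we can take a $2\nu$-Lipschitz cutoff $\varphi_\nu$ equal to $1$ on $V_j'$ and to $0$ outside $V_j$. Let $\rho$ have density proportional to $\tilde p=1+U$ on $I$. This density is admissible and has modulus $\Lambda^{-1/\kappa}$.

Suppose that a Lipschitz map $T\ne\id$ preserves $\rho$, and that $T$ is injective if $\kappa=1$. There is a ball $B\subset I$ with $T(B)\cap B=\emptyset$. Lemma \ref{lem:sheets} gives a ball $V_j\subset B$ on which
\begin{equation}\label{eq:branches}
\tilde p=\sum_{i=1}^m\pm(\tilde p\circ S_i)\Jac S_i,\qquad T\circ S_i=\id .
\end{equation}
Here $m\ge1$, and $m=1$ if $T$ is injective. No $S_i(V_j)$ meets $B$, because $T$ maps it into $B$.

Let $l$ be a level of a block $\nu\in\mathcal N_j$, and let $B(x,3\ell_l)\subset V_j'$. On this ball, $\varphi_\nu=1$ and $\varphi_\nu\circ S_i=0$. By (U1) and (U2), there are constants $c_0,\dots,c_m\in[\frac12,\frac32]$ such that, on $B(x,3\ell_l)\cap\{\theta_l=1\}$,
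\[
\tilde p=c_0+\epsilon_\nu g_l+O(1/N_l+\one_{O_l}),\qquad
\tilde p\circ S_i=c_i+O(1/N_l+\one_{O_l}\circ S_i).
\]
The maps $S_i$ are bi-Lipschitz. So by (U3), all these errors have mean $O(1/N_l)$ on balls of radius $\ell_{l+1}$, uniformly in $l$ and $x$. Substituting in \eqref{eq:branches} contradicts Lemma \ref{lem:iterate}.

For (iii), extend the density $p$ to $\R^k$ by composing it with the nearest point projection onto $I$. Let $\varphi$ be a smooth probability density supported in the unit ball. For $0<t\le1$, put
\[
p_t(x)=\int p(x-ty)\varphi(y)\,dy,\qquad m_t(x)=\int p(x-ty)\,y\,\varphi(y)\,dy .
\]
Then $\partial_tp_t+\operatorname{div}m_t=0$. The derivatives of the two kernels have integral zero, so $|\nabla p_t|+|\nabla m_t|\le C\omega(t)/t$. Hence the vector field $m_t/p_t$ is bounded, and its Lipschitz constant is at most $C\omega(t)/t$.

The flow of this field from time $t$ to time $1$ carries $p_t\,dx$ to $p_1\,dx$. By Gr\"onwall's inequality these flows are uniformly bi-Lipschitz. They converge uniformly as $t\to0$ to a bi-Lipschitz homeomorphism of $\R^k$ that carries $p\,dx$ to $p_1\,dx$. Follow this map by the smooth diffeomorphism
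\[
x\mapsto\Big(\int_0^{x_1}p_1(y,x_2,\dots,x_k)\,dy,\ x_2,\dots,x_k\Big).
\]
The result is a map $\Phi$, bi-Lipschitz on $I$, that carries $\rho$ to Lebesgue measure on $\Phi(I)$. Thus $p=|\Jac\Phi|$ a.e., and the sign of $\Jac\Phi$ is constant. This proves the first claim.

Any two nearby points of the connected open set $\Phi(\operatorname{int}I)$ are exchanged by a twist about their midpoint, supported in that set. So compositions of such twists act transitively on it. Conjugating them by $\Phi$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By the triangle inequality, $W_1(\mu,D_\#\rho)\le Lt$. So for $\bar E\in\{E,E'\}$,
\[
W_1\big((\bar E\circ D)_\#\rho,\rho\big)\le(L^2+1)t .
\]
Theorem \ref{thm:main} gives $\|\bar E\circ D-\id\|_{L^1(\rho)}\le C\Psi(t)$.

The function $f=|E-E'|+|D\circ E-\id|$ on $\R^d$ is $(L+1)^2$-Lipschitz, and
\[
f\circ D\le(1+L)\,|E\circ D-\id|+|E'\circ D-\id| .
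\]
Therefore
\[
\int f\,d\mu\le\int f\circ D\,d\rho+(L+1)^2Lt\le C\Psi(t).
\]
This bounds the first and third terms. By symmetry, $\|D'\circ E'-\id\|_{L^1(\mu)}\le C\Psi(t)$ as well. Finally, $|D-D'|$ is $2L$-Lipschitz, so
\begin{align*}
\|D-D'\|_{L^1(\rho)}&\le2Lt+\|D\circ E-D'\circ E\|_{L^1(\mu)}\\
&\le2Lt+\|D\circ E-\id\|_{L^1(\mu)}+\|D'\circ E'-\id\|_{L^1(\mu)}+L\|E-E'\|_{L^1(\mu)},
\end{align*}
which is at most $C\Psi(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separate}]
We have $\mathcal L_\mu(E^*,D^*)=0$, together with
\[
\mathcal L_\mu(E,D^*)\le(1+L)W_1(E_\#\mu,\rho),\qquad \mathcal L_\mu(E^*,D)=W_1(D_\#\rho,\mu).
\]
Compare each of these two pairs with $(E^*,D^*)$ using Theorem \ref{thm:unique}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Let $\hat\rho_n$ be the empirical law of the $Z_i$. Then
\[
W_1(\hat\mu_n,\mu)\le LW_1(\hat\rho_n,\rho)+\eta,\qquad
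\sup_{\mathcal A_L}|\mathcal L_{\hat\mu_n}-\mathcal L_\mu|\le(1+L+L^2)\,W_1(\hat\mu_n,\mu).
\]
Since $\mathcal L_\mu(E^*,D^*)=0$, it follows that $\mathcal L_\mu(\hat E,\hat D)\le CY$, where $Y=W_1(\hat\rho_n,\rho)+\eta+\Delta$. Theorem \ref{thm:unique} gives $\mathcal R(\hat E,\hat D)\le C\,\mathbb E\Psi(Y)$.

Every law on $I$ satisfies $\mathbb EW_1(\hat\rho_n,\rho)\le C_k\varrho_n$ \cite[Theorem 1]{FG}. Put $y=\varrho_n+\eta+\Delta$, so that $\mathbb EY\le Cy$. Since $\Psi$ increases and $\Lambda$ does not, $\Psi(Y)\le\Psi(y)+Y\Lambda(y)^3$. Taking expectations proves (i).

(ii) Let $\iota:\R^k\to\R^d$ be the inclusion in the first $k$ coordinates, and let $\Pi$ be the projection onto them. Divide $I$ into cubes $Q$ of side $h=1/\lceil(2n)^{1/k}\rceil$. For signs $\sigma=(\sigma_Q)$, put
\[
F_\sigma(x)=x+\frac14\sum_Q\sigma_Q\dist(x,\R^k\setminus Q)\,e_1 .
\]
The map $F_\sigma-\id$ is $\frac14$-Lipschitz. So $F_\sigma$ is a $2$-bi-Lipschitz bijection of $\R^k$. It maps each $Q$ onto itself, in a way that depends only on $\sigma_Q$. Take $E^*=F_\sigma\circ\Pi$ and $D^*=\iota\circ F_\sigma^{-1}$, and let the adversary do nothing. The law $(F_\sigma^{-1})_\#\rho$ has density at least $\frac34\min p$ on $I$. Hence
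\[
\|\hat E-E^*\|_{L^1(\mu)}\ge\tfrac34\min p\,\sum_Q\int_Q|\hat E\circ\iota-F_\sigma| .
\]

Let the signs be independent and uniform. At least half of the cubes contain no $Z_i$, and given the labelled sample their signs are still uniform. For each such cube, the conditional expectation of the integral is at least
\[
\tfrac14\int_Q\dist(x,\R^k\setminus Q)\,dx=c_kh^{k+1}.
\]
So some $\sigma$ gives risk at least $c(\rho)\,n^{-1/k}$.

Next consider the two models $D^*=\iota(\cdot\pm\eta e_1)$, $E^*=\Pi\mp\eta e_1$. In both, the adversary may report $X_i=\iota(Z_i)$. The two decoders are $2\eta$ apart, so one of the two risks is at least $\eta$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\end{document}
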